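\documentclass[12pt]{article}
\usepackage[top=1.1in,bottom=1.2in,left=0.8in,right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Stationary Laws of SGLD with Gradient-Dependent Denominators:\\
From a Gaussian Target to Any Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
A taming denominator computed from the sampled gradient shifts the mean drift of stochastic gradient Langevin dynamics. We ask which stationary laws this shift can produce when the target is Gaussian and every sample loss is strongly convex. In one dimension, all small-stepsize limits are log-concave. In every dimension $d\ge2$, the limits obtained by varying the data and the temperature are dense, in total variation, among all probability densities. On the same data, a deterministic envelope converges to the Gaussian target. We also decide which laws occur exactly, among smooth positive densities that are isotropic Gaussian outside a compact set. A planar density $e^{-V}$ occurs if and only if $\Delta V$ is positive at each critical point and has positive weighted mean on each closed regular level curve. A radial density $e^{-u(\|x\|)}$ occurs, in any dimension $d\ge2$, if and only if $u''+u'/r$ has a positive lower bound.

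\medskip\noindent
\textbf{AMS subject classification:} Primary 65C30; Secondary 60J22, 60J60, 35Q84.

\smallskip\noindent
\textbf{Key Words:} Tamed SGLD; gradient-dependent denominator; invariant measure; divergence-free drift; total variation.
\end{abstract}

\section{Introduction}

A simple way to bound the steps of stochastic gradient Langevin dynamics (SGLD) is to pass each sampled gradient through the map
\[
  T_\lambda(g)=\frac{g}{1+\lambda\|g\|},\qquad \lambda=\eta^\alpha,\quad 0<\alpha<\tfrac12,
\]
where $\eta$ is the stepsize. Zhou and Chen \cite{ZC1} showed that this operation biases the conditional mean of an unbiased oracle. Their Proposition~2.4 shows that, for $d\ge2$, it can also turn the mean away from the true gradient. They avoid both effects with denominators that depend only on the state.

That analysis is perturbative: the gradient noise is small compared with the taming level $1/\lambda$. We consider noise of any size, and ask which laws the chain can end up sampling. To isolate the denominator, we make the rest of the problem as benign as possible. The objective is $F(x)=\|x\|^2/2$, and every sample loss is smooth and strongly convex.

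One might expect a shifted or flattened Gaussian. Indeed, $T_\lambda$ and the sample gradients are monotone maps, and in one dimension so are their compositions. In higher dimensions the composition has Jacobian $PH$, with $P$ and $H$ positive definite. This matrix has positive trace, so the mean dynamics still contracts volume. We show that the divergence-free part of the drift can nevertheless be changed at will on compact sets. The consequences for the stationary law are as follows.

\begin{itemize}
\item In one dimension, every small-stepsize stationary limit is strongly log-concave (Proposition~\ref{prop:necessary}).

\item In the plane, convexity of the potential is replaced by an averaged condition. A smooth density $e^{-V}$ with isotropic Gaussian tails is a limit if and only if $\Delta V>0$ at all critical points and $\oint_\gamma\Delta V/\|\nabla V\|>0$ on all closed regular level curves $\gamma$ (Theorem~\ref{thm:plane}).

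\item For radial densities with such tails, there is an exact criterion that is the same in all dimensions $d\ge2$. It is a strict form of log-concavity in the variable $\log\|x\|$ (Theorem~\ref{thm:radial}).

\item For $d\ge2$, these constraints disappear in total variation. Every probability density is approximated by stationary laws of the chain, while a deterministic envelope run on the same data returns the Gaussian target (Theorem~\ref{thm:dense}).
\end{itemize}

\paragraph{Relation to existing bias results.}
The closest work is \cite{ZC1}. Its sequels \cite{ZC2,ZC3} develop the design of localized denominators. Related bias results are known for per-example clipping in optimization. Chen, Wu and Hong \cite{CWH} bound the bias through the asymmetry of the gradient noise. Koloskova, Hendrikx and Stich \cite{KHS} determine the worst-case gradient norm reached by clipped SGD. Song, Steinke, Thakkar and Thakurta \cite{SSTT} show that clipping a convex generalized linear model yields another convex objective, and that this can fail for other convex losses. These results measure the bias or exhibit a loss of gradient structure. To our knowledge, the set of stationary laws has not been described before. Table~\ref{tab:comparison} lists the differences.

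Several tools below are borrowed. Drifts with a prescribed invariant density are built as in \cite{HHS,MCF}. The level-set integrals are those of Freidlin--Wentzell averaging \cite[Chapter~8]{FW}. The idea that longer level sets flatten a diffusing profile underlies the effective diffusivity of Nakamura \cite{Nak}. We implement it with corrugations in the manner of Nash \cite{Nash}, after a rearrangement by diffeomorphisms in the spirit of Brenier and Gangbo \cite{BG}.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{llX}
\toprule
Work & Object & Conclusion\\
\midrule
\cite{ZC1} & One-step tamed mean & First-order shrinkage and rotation\\
\cite{CWH,KHS} & Clipped SGD & Size of the optimization bias\\
\cite{SSTT} & Clipped convex losses & Gradient structure can be lost\\
This paper & Stationary law of tamed SGLD & Exact planar and radial criteria; density in total variation for $d\ge2$\\
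\bottomrule
\end{tabularx}
\caption{Results on gradient-dependent normalization.}
\label{tab:comparison}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:model} defines attainable laws, and Section~\ref{sec:constraints} derives the constraints on them. Section~\ref{sec:stability} proves stability and convergence for a class of datasets. Section~\ref{sec:realize} shows how these datasets realize prescribed drifts. Sections~\ref{sec:criteria} and~\ref{sec:dense} prove the exact criteria and the density theorem. Section~\ref{sec:discussion} describes their scope.

\section{Model, Tamed Recursions, and Attainable Laws}\label{sec:model}

This section fixes the two chains and the meaning of a stationary limit.

\subsection{Recursions and datasets}

Throughout, $F(x)=\|x\|^2/2$, with Gibbs law $\pi_\beta=N(0,\beta^{-1}I)$. A \emph{dataset} is a finite list of $C^2$ losses with average $F$. The oracle $g(x,U)$ is the gradient of a uniformly chosen loss. A mini-batch oracle has this form too, with the batch averages as the list. We compare two versions of
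\begin{equation}\label{eq:chain}
  Y_{k+1}=Y_k-\eta\,g_\lambda(Y_k,U_{k+1})+\sqrt{2\beta^{-1}\eta}\,Z_{k+1},
\end{equation}
where the $U_k$ and the standard Gaussian vectors $Z_k$ are all independent:
\[
  g_\lambda^{\rm gd}(x,U)=\frac{g(x,U)}{1+\lambda\|g(x,U)\|},
  \qquad
  g_\lambda^{\rm det}(x,U)=\frac{g(x,U)}{1+\lambda\|\nabla F(x)\|}.
\]
Their invariant laws are denoted by $\pi_\eta^{\rm gd}$ and $\pi_\eta^{\rm det}$. We identify laws with their densities and measure total variation by $\|\cdot\|_1$. Unless stated otherwise, $\lambda=\eta^\alpha$ for a fixed $\alpha\in(0,1/2)$.

Our examples depend on $\lambda$ only through linear terms. Let $\cQ$ be the space of smooth functions
\[
  h(x)=\tfrac12x^\top H_hx+\phi(x),\qquad H_h=H_h^\top,\quad \nabla\phi\text{ and }\nabla^2\phi\text{ bounded}.
\]
Let $\cQ_+$ be the cone of its strongly convex members. For $h\in\cQ_+$, the matrix $H_h$ is positive definite, and adding to $h$ a member of $\cQ$ with sufficiently small Hessian keeps it in $\cQ_+$.

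\begin{definition}[Tilted datasets]\label{def:design}
A \emph{design} is a list $\cD=(f_j,c_j)_{j=1}^m$ in $\cQ_+\times\R^d$ such that $\frac1m\sum_jf_j=F$ and each $c_j$ is zero or an eigenvector of $H_{f_j}$. Its dataset at level $\lambda$ consists of the $2m$ losses
\[
  f_j(x)\pm\lambda^{-1}\langle c_j,x\rangle,\qquad 1\le j\le m.
\]
\end{definition}

\begin{definition}[Attainable laws]\label{def:attainable}
Let $\rho$ be a probability law on $\R^d$.
\begin{itemize}
\item[\rm(i)] $\rho$ is \emph{attainable} if there are $\beta,\mu,L>0$, a sequence $\eta\downarrow0$, and for each such $\eta$ a dataset whose losses satisfy $\mu I\preceq\nabla^2f\preceq LI$, with an invariant law $\pi_\eta^{\rm gd}$, such that $\pi_\eta^{\rm gd}\Rightarrow\rho$.
\item[\rm(ii)] $\rho$ is \emph{strongly attainable} if, for every sufficiently large $\beta$, there is a design for which both chains have unique invariant laws for all small $\eta$, and
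\[
  \|\pi_\eta^{\rm gd}-\rho\|_1\to0,\qquad \|\pi_\eta^{\rm det}-\pi_\beta\|_1\to0,\qquad\eta\downarrow0.
\]
\end{itemize}
\end{definition}

Clearly (ii) implies (i). We prove necessary conditions under (i), which leaves the size of the noise unrestricted. All constructions give (ii). For the exact criteria we use the class $\cV$ of smooth $V$ such that $\int e^{-V}=1$ and, for some $\kappa>0$, the function $V(x)-\kappa\|x\|^2/2$ is constant outside a compact set.

\subsection{Linearization and the stationary equation}

Write $T=T_1$, so that $T_\lambda(g)=T(\lambda g)/\lambda$. For a unit vector $e$, put $\Pi_e=I-ee^\top$. The Jacobian $P=DT$ is
\begin{equation}\label{eq:P}
  P(se)=\frac{I+s\Pi_e}{(1+s)^2},\qquad s\ge0.
\end{equation}
It is even and Lipschitz, and $0\prec P\preceq I$. Since $T$ is odd, the mean of $g_\lambda^{\rm gd}$ for a design converges locally uniformly, as $\lambda\downarrow0$, to
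\begin{equation}\label{eq:vD}
  v_\cD=\frac1m\sum_{j=1}^mP(c_j)\nabla f_j.
\end{equation}
Thus the tilts cancel in the mean, but each leaves a matrix factor on its own sample gradient.

For any dataset, let $m_\lambda(x)=\E\,g_\lambda(x,U)$. Suppose that $\|g_\lambda\|\le C/\lambda$ and $\eta\le\lambda^2$, and let $\pi$ be invariant for \eqref{eq:chain}. A Taylor expansion with third-order remainder gives, for $\varphi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:expansion}
  \int\big(\beta^{-1}\Delta\varphi-\langle m_\lambda,\nabla\varphi\rangle\big)\dd\pi
  =O(\eta\lambda^{-2}+\eta^{1/2}).
\end{equation}
If the right side tends to zero and $m_\lambda\to v$ locally uniformly, every weak limit $\rho$ therefore solves
\begin{equation}\label{eq:FP}
  \Div(\nabla\rho+\beta\rho v)=0
\end{equation}
in distributions. For globally Lipschitz $v$, this equation has at most one probability solution. Indeed, by Echeverr\'ia's theorem \cite[Theorem~4.9.17]{EK}, such a solution is invariant for $\dd X=-v(X)\dd t+\sqrt{2/\beta}\dd B$, and this diffusion is strong Feller and irreducible.

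\section{Constraints Inherited from Convexity}\label{sec:constraints}

We first record what convexity of the sample losses still enforces after taming. For a vector field $v$, let $M_v(r)$ be the average of $\langle x,v(x)\rangle$ over the sphere $\|x\|=r$.

\begin{proposition}[Constraints on the limiting drift]\label{prop:necessary}
Let $\rho$ be attainable at inverse temperature $\beta$. Then \eqref{eq:FP} holds for a globally Lipschitz field $v$ such that, for some $c>0$,
\begin{itemize}
\item[\rm(i)] $c\le\Div v\le d$ almost everywhere;
\item[\rm(ii)] if $d\ge2$, the function $M_v(r)-cr^2/d$ is nondecreasing.
\end{itemize}
In particular, if $d=1$, then $\rho$ is strongly log-concave.
\end{proposition}

\begin{proof}
Let $f$ denote a uniformly chosen loss, and put $P_f=P(\lambda\nabla f(0))$. Since $P$ is Lipschitz,
\begin{equation}\label{eq:linearization}
  m_\lambda(x)=m_\lambda(0)+\ell_\lambda(x)+O(\lambda\|x\|^2),
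  \qquad
  \ell_\lambda(x)=\E\big[P_f(\nabla f(x)-\nabla f(0))\big].
\end{equation}
Set $p_\lambda=\E\tr P_f\le d$. The field $\ell_\lambda$ is $Lp_\lambda$-Lipschitz, and
\[
  \mu p_\lambda\le\Div\ell_\lambda=\E\tr(P_f\nabla^2f)\le\Delta F=d.
\]

Suppose that $\|m_\lambda(0)\|\to\infty$ along a subsequence. Dividing \eqref{eq:expansion} by this number and passing to a further subsequence gives $\partial_e\rho=0$ for a unit vector $e$. No probability law has this property. Hence, along a subsequence, $p_\lambda\to p$ and $m_\lambda\to v$ locally uniformly, and \eqref{eq:FP} holds. If $p=0$, then $v$ is constant, and \eqref{eq:FP} forces the characteristic function of $\rho$ to vanish away from the origin. This is impossible, so (i) holds with $c=\mu p>0$.

For (ii), let $h$ be convex and $C^2$, and let $e$ be a unit vector. Write $x=x'+te$ with $x'\perp e$, and let $\Delta'$ be the Laplacian in $x'$. Then
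\[
  \int_{\|x'\|<s}\Delta'h(x'+te)\dd x'=s^{d-2}k_t(s),
  \qquad
  k_t(s)=\int_{S^{d-2}}\partial_s\big[h(s\omega+te)\big]\dd\omega.
\]
We have $k_t(0)=0$, and $k_t$ is nondecreasing by convexity. The divergence theorem gives
\[
  |S^{d-1}|\,M_{\Pi_e\nabla h}(r)=r^{2-d}\int_{\|x\|<r}\Delta'h
  =\int_{-r}^r\Big(1-\frac{t^2}{r^2}\Big)^{\frac{d-2}2}k_t\big(\sqrt{r^2-t^2}\big)\dd t,
\]
which is nondecreasing in $r$. By \eqref{eq:P} and the identity $I=(d-1)^{-1}\sum_i\Pi_{e_i}$, each $P_f$ is a nonnegative combination of such projections. Taking $h=f-\mu\|x\|^2/2$ shows that $M_{\ell_\lambda}(r)-\mu p_\lambda r^2/d$ is nondecreasing. Constant fields do not contribute to $M$, so (ii) follows in the limit.

If $d=1$, the unique probability solution of \eqref{eq:FP} is proportional to $\exp(-\beta\int_0^xv)$, and $v'\ge c$.
\end{proof}

\section{Lyapunov Stability and Stationary Limits of Tilted Datasets}\label{sec:stability}

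The field $v_\cD$ describes the chain only where $\|x\|\ll1/\lambda$. To identify the invariant law, we must exclude other attracting regions farther out. This is the purpose of the eigenvector condition in Definition~\ref{def:design}. Put
\[
  \omega_\lambda(x)=\frac{\|x\|}{1+\lambda\|x\|},
  \qquad\text{so that}\qquad
  \tfrac12\min(\|x\|,\lambda^{-1})\le\omega_\lambda(x)\le\min(\|x\|,\lambda^{-1}).
\]
Constants in this section may depend on the design and on $\beta$, but not on $\lambda$ or $\eta$.

\begin{lemma}[Global dissipativity]\label{lem:dissipative}
Fix a design. There are $c_0,C>0$ such that, for both chains and all small $\lambda$,
\[
  \langle x,m_\lambda(x)\rangle\ge c_0\|x\|\,\omega_\lambda(x)-C,\qquad x\in\R^d.
\]
\end{lemma}

\begin{proof}
For the deterministic envelope, $m_\lambda(x)=x/(1+\lambda\|x\|)$ and the claim is immediate.

For the other chain, fix a pair $(f,c)$ of the design and $x\ne0$. Set $H=H_f$, $z=\lambda Hx$, $s=\|c\|$ and $\Sigma=\|z+c\|+\|z-c\|$. Since $\|z+c\|-\|z-c\|=4\langle c,z\rangle/\Sigma$,
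\[
  \frac{T(z+c)+T(z-c)}2=Az,
  \qquad
  A=\frac{(2+\Sigma)I-4cc^\top/\Sigma}{2(1+\|z+c\|)(1+\|z-c\|)}.
\]
We have $\Sigma\ge2\max(s,\|z\|)$. The eigenvalues of the numerator are therefore at least
\[
  2+\Sigma-2s\ge2+2(\|z\|-s)_+\ge\frac{2(1+\|z\|)}{1+s}.
\]
It follows that $A\succeq(1+s)^{-3}(1+\|z\|)^{-1}I$. By the eigenvector condition, $A$ commutes with $H$. Hence $\langle x,AHx\rangle\ge2c_0\|x\|\omega_\lambda(x)$ for some $c_0>0$.

The map $T_\lambda$ is $1$-Lipschitz, and $\nabla f(x)-Hx$ is bounded. Averaging over the pairs gives
\[
  \langle x,m_\lambda(x)\rangle\ge2c_0\|x\|\omega_\lambda(x)-C_1\|x\|.
\]
For small $\lambda$, we have $c_0\omega_\lambda\ge C_1$ outside a fixed ball. This proves the claim.
\end{proof}

\begin{proposition}[Stationary limits in total variation]\label{prop:limit}
Fix a design $\cD$ and $\beta>0$. Let $\rho$ be a probability density solving \eqref{eq:FP} with $v=v_\cD$. If $\lambda$ and $\eta/\lambda^2$ are small, both chains have unique invariant laws. As $\lambda\to0$ and $\eta/\lambda^2\to0$,
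\[
  \|\pi_\eta^{\rm gd}-\rho\|_1\to0,\qquad\|\pi_\eta^{\rm det}-\pi_\beta\|_1\to0.
\]
\end{proposition}

\begin{proof}
For $U=(j,\pm)$, put $z(U)=\pm T(c_j)$ for the gradient-dependent chain and $z(U)=\pm c_j$ for the other. Write $g_\lambda=\lambda^{-1}z(U)+q_\lambda(x,U)$. In the first case $\|q_\lambda\|\le\min(\|\nabla f_j\|,2/\lambda)$. In the second, $q_\lambda=(\nabla f_j\mp c_j\|x\|)/(1+\lambda\|x\|)$. In both cases,
\begin{equation}\label{eq:q}
  \|q_\lambda\|\le C(1+\omega_\lambda),\qquad\|g_\lambda\|\le C/\lambda.
\end{equation}

We begin with weak convergence. For $\eta\le\lambda^2$, Lemma~\ref{lem:dissipative} gives
\[
  \E\big[\|Y_1\|^2\mid Y_0=x\big]\le\|x\|^2-2c_0\eta\|x\|\omega_\lambda(x)+C\eta.
\]
The kernel has a continuous positive density, and $\|x\|\omega_\lambda(x)\to\infty$ as $\|x\|\to\infty$. Foster's criterion and the associated moment bound \cite[Theorems~11.3.4 and~14.3.7]{MT} yield a unique invariant law $\pi$, with
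\begin{equation}\label{eq:moment}
  \int\omega_\lambda^2\dd\pi\le\int\|x\|\,\omega_\lambda\dd\pi\le C.
\end{equation}
These laws are tight. By \eqref{eq:expansion} and uniqueness for \eqref{eq:FP}, they converge weakly to $\rho$ and to $\pi_\beta$, respectively.

It remains to prove compactness in $L^1$. Fix $\delta>0$, let $\eta\le\delta$, and put $k=\lceil\delta/\eta\rceil$. Start the chain from $\pi$, and compare it with
\[
  \bar Y_0=Y_0,\qquad
  \bar Y_{i+1}=\bar Y_i-\eta\lambda^{-1}z(U_{i+1})+\sqrt{2\beta^{-1}\eta}\,Z_{i+1}.
\]
By the chain rule, the relative entropy of the law of $(Y_0,(U_i,Y_i)_{i\le k})$ with respect to that of $(\bar Y_0,(U_i,\bar Y_i)_{i\le k})$ equals
\[
  \frac{\beta\eta}4\sum_{i<k}\E\|q_\lambda(Y_i,U_{i+1})\|^2.
\]
This is at most $C\delta$ by \eqref{eq:q} and \eqref{eq:moment}. Pinsker's inequality places $\pi$ within $C\sqrt\delta$ of the law of $\bar Y_k$. That law is a convolution with $N(0,2\beta^{-1}k\eta I)$. Therefore
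\[
  \|\pi(\cdot+y)-\pi\|_1\le C\sqrt\delta+C\|y\|/\sqrt\delta.
\]
Along any sequence of parameters as in the statement, the densities are thus tight and equicontinuous under translations in $L^1$. The Kolmogorov--Riesz theorem upgrades weak convergence to $L^1$ convergence.
\end{proof}

\section{Realizing Drifts through the Denominator}\label{sec:realize}

We now construct designs with a prescribed field $v_\cD$. For a large tilt, $P(se)$ is nearly a multiple of $\Pi_e$. Curvature in the direction $e$ then helps to make a loss convex while having almost no effect on the drift. This suggests the following class.

\begin{definition}[Representable fields]
A vector field is \emph{representable} if it has the form
\begin{equation}\label{eq:rep}
  v=\nabla G+\sum_{k=1}^n\Pi_{\theta_k}\nabla h_k,
\end{equation}
where $G\in\cQ_+$, each $h_k\in\cQ$ is convex, and $\theta_k$ is a unit eigenvector of $H_{h_k}$.
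\end{definition}

\begin{proposition}[From representable fields to stationary laws]\label{prop:realize}
Let $v$ be representable. For all large $\beta$, there is a design with $\beta v_\cD=v$. Consequently, if $V\in\cV$ and
\begin{equation}\label{eq:preserve}
  \Div\big(e^{-V}(v-\nabla V)\big)=0,
\end{equation}
then $e^{-V}$ is strongly attainable.
\end{proposition}

\begin{proof}
Add $\nu\|x\|^2$ to each $h_k$, and subtract $\nu\sum_k\|\Pi_{\theta_k}x\|^2$ from $G$. For small $\nu>0$, this gives a representation of $v$ with all $h_k\in\cQ_+$. By \eqref{eq:P}, $\Pi_e=s^{-1}(1+s)^2P(se)-s^{-1}I$. Hence
\[
  v=\nabla\tilde G+\sum_kP(s\theta_k)\nabla\tilde h_k,
  \qquad
  \tilde G=G-\frac1s\sum_kh_k,\qquad
  \tilde h_k=\frac{(1+s)^2}sh_k.
\]
Fix $s$ so large that $\tilde G\in\cQ_+$. For all large $\beta$, the remainder $K=F-\beta^{-1}(\tilde G+\sum_k\tilde h_k)$ also lies in $\cQ_+$.

Let $o_1,\dots,o_d$ be an orthonormal eigenbasis of $H_K$. For $t>0$ we have $\frac1d\sum_iP(to_i)=\gamma I$, where $\gamma\in(0,1)$ tends to zero as $t\to\infty$. Consider the $m=n+d+1$ pairs
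\[
  \Big(\frac{\tilde h_k}\beta,\ s\theta_k\Big)_{k\le n},\qquad
  \Big(\frac K{d(1-\gamma)},\ to_i\Big)_{i\le d},\qquad
  \Big(\frac{\tilde G}\beta-\frac{\gamma K}{1-\gamma},\ 0\Big).
\]
For large $t$, all the functions lie in $\cQ_+$. They sum to $F$, and the sum of $P(c)\nabla f$ over these pairs $(f,c)$ is $v/\beta$. Multiplying each function by $m$ gives the design. The last assertion follows from Proposition~\ref{prop:limit}.
\end{proof}

Taking $v=\nabla V$ shows that every strongly convex $V\in\cV$ gives a strongly attainable law. With Proposition~\ref{prop:necessary}, this settles the class $\cV$ for $d=1$.

The next lemma is the source of the additional laws in higher dimensions. We use the convention $w(x)=\int e^{i\langle\xi,x\rangle}\hat w(\xi)\dd\xi$. We call a measurable $\hat w$ rapidly decreasing if $(1+\|\xi\|)^k\hat w(\xi)$ is bounded for every $k$.

\begin{lemma}[Divergence-free perturbations]\label{lem:free}
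Let $d\ge2$ and let $v$ be representable. If $w$ is a real divergence-free field with rapidly decreasing $\hat w$, then $v+w$ is representable.
\end{lemma}

\begin{proof}
Put $W=\int\|\xi\|\|\hat w\|\dd\xi$ and fix $\delta\in(0,1/2]$. Constants $C$ depend only on $d$. Partition $\R^d\setminus\{0\}$ into finitely many Borel sets, symmetric under $\xi\mapsto-\xi$, so that each has a unit vector $a$ with $\|\Pi_a\xi\|\le\delta|\langle a,\xi\rangle|$ on it.

Consider one such set. Write $\xi=\xi_aa+\xi'$ and $\hat w=\hat w_aa+\hat w'$, where the primed vectors are orthogonal to $a$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. Since $w$ is divergence-free, $\langle\hat w',\xi'\rangle=-\hat w_a\xi_a$, and so $|\hat w_a|\le\delta\|\hat w\|$. On this set, define a scalar $\hat\psi$ and a vector $\hat y$ orthogonal to $a$ by
\[
  i\hat\psi=\frac{2\xi_a\hat w_a}{\xi_a^2-\|\xi'\|^2},
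  \qquad
  i\hat y=\frac{\hat w'-i\hat\psi\,\xi'}{\xi_a}.
\]
Substitution gives
\[
  \hat w=i\hat\psi\,\xi+i\langle\hat y,\xi'\rangle a+i\xi_a\hat y,
  \qquad
  |\hat\psi|\le C\delta\frac{\|\hat w\|}{\|\xi\|},
  \qquad
  \|\hat y\|\le C\frac{\|\hat w\|}{\|\xi\|}.
\]
These functions are integrable because $d\ge2$, and they are conjugated under $\xi\mapsto-\xi$. Expand $\hat y$ in an orthonormal basis of $a^\perp$ and sum over the partition. We obtain a finite decomposition
\begin{equation}\label{eq:shears}
  w=\nabla\psi+\sum_l(a_lb_l^\top+b_la_l^\top)\nabla y_l.
\end{equation}
Here $a_l\perp b_l$ are unit vectors, and $\psi,y_l$ are real smooth functions with bounded derivatives of all orders. The frequencies of $y_l$ lie in the set belonging to $a_l$. With $N_l=\int\|\xi\|^2|\hat y_l|\dd\xi$,
\begin{equation}\label{eq:budget}
  \sup_x\|\nabla^2\psi(x)\|\le C\delta W,\qquad\sum_lN_l\le CW.
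\end{equation}

We next realize one term of \eqref{eq:shears} by two convex functions, and drop the index $l$. Set $\theta_\pm=(a\mp\delta b)/\sqrt{1+\delta^2}$. Then
\[
  \Pi_{\theta_+}-\Pi_{\theta_-}=\frac{2\delta}{1+\delta^2}(ab^\top+ba^\top).
\]
Every frequency $\xi$ of $y$ satisfies $\|\Pi_{\theta_\pm}\xi\|\le2\delta\|\xi\|$. Hence, for all $z\in\R^d$,
\[
  |z^\top\nabla^2y\,z|\le\int\langle\xi,z\rangle^2|\hat y|\dd\xi
  \le2N\big(\langle\theta_\pm,z\rangle^2+4\delta^2\|z\|^2\big).
\]
The two functions
\[
  h_\pm(x)=\frac{1+\delta^2}{2\delta}\Big[\pm y(x)+N\big(\langle\theta_\pm,x\rangle^2+4\delta^2\|x\|^2\big)\Big]
\]
are therefore convex. They lie in $\cQ$, and $\theta_\pm$ is an eigenvector of $H_{h_\pm}$. The projections remove their large quadratic terms:
\[
  \Pi_{\theta_+}\nabla h_++\Pi_{\theta_-}\nabla h_-
  =(ab^\top+ba^\top)\nabla y+4\delta(1+\delta^2)N(\Pi_{\theta_+}+\Pi_{\theta_-})x.
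\]
The last term is the gradient of a quadratic form whose Hessian has norm at most $10\delta N$.

By \eqref{eq:shears} and \eqref{eq:budget}, $w$ is a finite sum of terms $\Pi_\theta\nabla h$ allowed in \eqref{eq:rep}, plus $\nabla\psi_1$, where $\psi_1\in\cQ$ and $\|\nabla^2\psi_1\|\le C\delta W$. For small $\delta$, we have $G+\psi_1\in\cQ_+$.
\end{proof}

To apply the lemma, we need drifts that preserve a given density. Let $J$ be a smooth, compactly supported, antisymmetric matrix field, and write $(\Div J)_i=\sum_k\partial_kJ_{ik}$. Put
\begin{equation}\label{eq:J}
  v_J=\nabla V+e^V\Div(e^{-V}J)=\nabla V+\Div J-J\nabla V.
\end{equation}
The double divergence of an antisymmetric field vanishes. Hence $v_J$ satisfies \eqref{eq:preserve}, and
\begin{equation}\label{eq:divJ}
  \Div v_J=\Delta V-\Div(J\nabla V).
\end{equation}
When the level sets of $V$ are deformed spheres, only one number has to be matched on each level.

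\begin{lemma}[Flux matching]\label{lem:flux}
Let $d\ge2$. Let $\Phi$ be a smooth diffeomorphism of $\R^d$ that is the identity near $0$ and outside a compact set, and put $R=\|\Phi\|$. Let $V=\Theta(R)\in\cV$, with $\Theta'>0$ on $(0,\infty)$. Suppose that a representable field $v_0$ equals $\nabla V$ near $0$ and outside a compact set, and that
\begin{equation}\label{eq:flux}
  \int_{R<r}\Div v_0=\int_{R<r}\Delta V\qquad\text{for all }r>0.
\end{equation}
Then $e^{-V}$ is strongly attainable.
\end{lemma}

\begin{proof}
Set $q=\Div v_0-\Delta V$ and $\tilde q=(q/\det D\Phi)\circ\Phi^{-1}$. Then $\tilde q\in C_c^\infty(\R^d\setminus\{0\})$. By \eqref{eq:flux}, it has mean zero on each centered sphere. On each sphere, take the mean-zero solution of the Poisson equation with right side $\tilde q$, and let $\tilde\tau$ be its tangential gradient. This defines a smooth field with compact support in $\R^d\setminus\{0\}$. It is tangent to the spheres, and $\Div\tilde\tau=\tilde q$. By the Piola identity, the field
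\[
  \tau=(\det D\Phi)\,(D\Phi)^{-1}(\tilde\tau\circ\Phi)
\]
satisfies $\Div\tau=q$. It is orthogonal to $\nabla V$.

Take $J=(\nabla V\,\tau^\top-\tau\,\nabla V^\top)/\|\nabla V\|^2$, so that $J\nabla V=-\tau$. By \eqref{eq:divJ}, $\Div v_J=\Div v_0$. Thus $v_J-v_0$ is smooth, compactly supported and divergence-free. Lemma~\ref{lem:free} shows that $v_J$ is representable, and Proposition~\ref{prop:realize} applies.
\end{proof}

\section{Exact Criteria for Attainable Laws}\label{sec:criteria}

This section treats two settings in which the constraints of Proposition~\ref{prop:necessary} are the only ones.

\subsection{Planar densities}

In the plane, each $\Pi_e$ has rank one. This allows the divergence to be prescribed freely, subject to its sign.

\begin{lemma}[Planar fields with positive divergence]\label{lem:plane}
Let $d=2$ and $v=\kappa x+w$, where $\kappa>0$ and $w\in C_c^\infty$. If $\Div v>0$ everywhere, then $v$ is representable.
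\end{lemma}

\begin{proof}
Put $q=\Div w$, and choose $\delta>0$ with $2\kappa+q\ge4\delta$. For $s>0$, define real smooth functions by
\[
  \hat\chi=-\frac{\hat q}{\xi_2^2}\mathbf 1_{\{|\xi_2|>s\}},
  \qquad
  \hat\psi=-\frac{\hat q}{\|\xi\|^2}\mathbf 1_{\{|\xi_2|\le s\}}.
\]
Then $\partial_2^2\chi+\Delta\psi=q$. Since $|\hat q|\le\|\xi\|\|\hat w\|$, both transforms are integrable, and those of $\nabla\chi$ and $\nabla\psi$ are rapidly decreasing. Choose $s$ so that $\int_{|\xi_2|\le s}|\hat q|\le\delta/2$, and set
\[
  G=\tfrac\delta2\|x\|^2+\psi,\qquad h=(\kappa-\delta)x_2^2+\chi+Kx_1^2.
\]
Then $G\in\cQ_+$ and $\partial_2^2h=2\kappa-2\delta+q-\Delta\psi\ge\delta$. As $\nabla^2\chi$ is bounded, $h$ is convex for a large constant $K$. Thus $\nabla G+\Pi_{e_1}\nabla h$ is representable. It has the same divergence as $v$, and its linear part is $(\delta x_1,(2\kappa-\delta)x_2)$.

Repeat the construction with the two coordinates exchanged, and let $v_0$ be the average of the two fields. It is representable, with linear part $\kappa x$. Hence $v-v_0$ is divergence-free and has a rapidly decreasing transform. Apply Lemma~\ref{lem:free}.
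\end{proof}

A \emph{closed regular level curve} of $V$ is a simple closed curve on which $V$ is constant and $\nabla V\neq0$.

\begin{theorem}[Planar criterion]\label{thm:plane}
For $d=2$ and $V\in\cV$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $e^{-V}$ is attainable.
\item[\rm(ii)] $e^{-V}$ is strongly attainable.
\item[\rm(iii)] $\Delta V>0$ at every critical point of $V$, and
\[
  \oint_\gamma\frac{\Delta V}{\|\nabla V\|}\dd s>0
  \qquad\text{for every closed regular level curve }\gamma.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We already know that (ii) implies (i). Assume (i), take $v$ from Proposition~\ref{prop:necessary}, and put $j=\beta v-\nabla V$. Equation \eqref{eq:FP} says that $e^{-V}j$ is divergence-free. Thus $\Div j=\langle j,\nabla V\rangle$. This function is continuous, and
\[
  \Delta V+\Div j=\beta\Div v\ge\beta c.
\]
At a critical point $\Div j=0$, so $\Delta V>0$. The flux of $e^{-V}j$ through a closed regular level curve is zero, and hence so is the flux of $j$. A neighborhood of such a curve $\gamma$ is foliated by curves of the same kind. The integral of $\Div j$ between any two of them vanishes. The coarea formula gives $\oint_\gamma\Div j/\|\nabla V\|=0$, and (iii) follows.

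Now assume (iii). Let $\mathsf R$ be the rotation by a right angle, and let $S_t$ be the flow of the divergence-free field $X=\mathsf R\nabla V$. Outside a large disc, this flow preserves centered circles and $\Delta V=2\kappa$. We claim that, for some $t>0$,
\begin{equation}\label{eq:average}
  \frac1t\int_0^t\Delta V(S_sx)\dd s>0\qquad\text{for all }x\in\R^2.
\end{equation}
Otherwise, the occupation measures of a sequence of violating orbit segments with $t\to\infty$ have a weak limit $\nu$. It is an invariant probability measure on the closed disc, with $\int\Delta V\dd\nu\le0$. By Poincar\'e recurrence, $\nu$-almost every point is recurrent. A recurrent point of a smooth planar flow is fixed or periodic. Fixed points of $X$ are critical points of $V$, and periodic orbits are closed regular level curves traversed at speed $\|\nabla V\|$. By (iii), the time average of $\Delta V$ is positive $\nu$-almost everywhere. Birkhoff's theorem gives $\int\Delta V\dd\nu>0$, a contradiction.

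Fix $t$ as in \eqref{eq:average}, and define the smooth compactly supported function
\[
  \psi=-\frac1t\int_0^t(t-s)\,(\Delta V\circ S_s-2\kappa)\dd s.
\]
Take $J=\psi\mathsf R$ in \eqref{eq:J}. By \eqref{eq:divJ} and an integration by parts in $s$,
\[
  \Div v_J=\Delta V-\langle X,\nabla\psi\rangle=\frac1t\int_0^t\Delta V\circ S_s\dd s>0.
\]
Lemma~\ref{lem:plane} and Proposition~\ref{prop:realize} give (ii).
\end{proof}

For example, every $V\in\cV$ with $\Delta V>0$ qualifies, however many wells it has. On the other hand, a planar density in this class with a local minimum is never an exact limit.

\subsection{Radial densities}

For $d\ge3$, the monotonicity in Proposition~\ref{prop:necessary}(ii) is stronger than positivity of the divergence. It makes the radial criterion independent of the dimension.

\begin{theorem}[Radial criterion]\label{thm:radial}
Let $d\ge2$ and $V(x)=u(\|x\|)\in\cV$. Then attainability and strong attainability of $e^{-V}$ are both equivalent to
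\begin{equation}\label{eq:radial}
  \inf_{r>0}\Big(u''(r)+\frac{u'(r)}r\Big)>0.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $e^{-V}$ is attainable, with limiting field $v$. The flux of $e^{-V}(\beta v-\nabla V)$ through each centered sphere vanishes, so $ru'(r)=\beta M_v(r)$. Proposition~\ref{prop:necessary}(ii) gives $(ru')'\ge2\beta cr/d$, which implies \eqref{eq:radial}.

Conversely, assume \eqref{eq:radial}. Then $u'>0$ on $(0,\infty)$. We construct the field required by Lemma~\ref{lem:flux} with $\Phi$ equal to the identity. Radial functions are identified with their profiles.

We first split off a convex part. Put $k_u=u''+u'/r$. The function $\sqrt r\,k_u$ is positive, tends to $0$ at $0$ and to infinity at infinity, and is strictly increasing near both ends. It therefore has a smooth positive nondecreasing minorant $\sqrt r\,k$ that agrees with it near both ends. In particular, $\inf k>0$. Define a radial function $G$ by $G'(r)=r^{-1}\int_0^rsk(s)\dd s$. Monotonicity of $\sqrt r\,k$ gives $G'\le\frac23rk$, so
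\[
  G''=k-G'/r\ge k/3.
\]
Thus $G$ is strongly convex, and $\nabla G=\nabla V$ near $0$. The remainder
\[
  \sigma(r)=r\big(u'(r)-G'(r)\big)=\int_0^rs\,(k_u-k)\dd s
\]
is nondecreasing, zero near $0$, and constant for large $r$.

We realize this remainder by a function concentrated near a hyperplane. Write $x=(x',x_d)$, and let $\nabla'$ and $\Delta'$ act on $x'$. Put $c_d=|S^{d-2}|/|S^{d-1}|$ and $\chi(r)=c_d^{-1}\int_0^r\sigma$. The function $\chi(\|x'\|)$ is smooth and convex. Its Laplacian has the profile
\[
  \Lambda(r)=c_d^{-1}\big(\sigma'(r)+(d-2)\sigma(r)/r\big),
\]
which is bounded, uniformly continuous and zero near $0$. Let $\zeta_\varepsilon$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$, and set $h_\varepsilon(x)=\zeta_\varepsilon(x_d)\chi(\|x'\|)$. The mean of $\Delta'h_\varepsilon$ over the sphere of radius $r$ is
\[
  \frac{c_d}r\int_{-r}^r\zeta_\varepsilon(t)\,\Lambda\big(\sqrt{r^2-t^2}\big)\Big(1-\frac{t^2}{r^2}\Big)^{\frac{d-3}2}\dd t.
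\]
As $\varepsilon\downarrow0$, this converges uniformly in $r$ to $c_d\Lambda(r)/r=\Delta V-\Delta G$.

Fix $\delta>0$, and choose $\varepsilon$ so that the error is at most $\delta/2$. Multiply $h_\varepsilon$ by a fixed smooth cutoff of $x'/L$ that equals one for $\|x'\|\le L$. Since $\chi$ is affine for large $r$, this changes $\nabla'^2h_\varepsilon$ by $O_\varepsilon(1/L)$. For large $L$, we obtain $h\in C_c^\infty(\R^d\setminus\{0\})$ such that $\nabla'^2h\succeq-\delta I$ and the radial function
\[
  k_1=\Delta V-\Delta G-(\text{spherical mean of }\Delta'h)
\]
satisfies $|k_1|\le\delta$. Let $G_1$ be the radial solution of $\Delta G_1=k_1$ that vanishes near $0$. The formula $G_1'=r^{1-d}\int_0^rs^{d-1}k_1\dd s$ gives $\|\nabla^2G_1\|\le2\delta$.

The field $v_0=\nabla(G+G_1)+\Pi_{e_d}\nabla h$ satisfies \eqref{eq:flux}. It is radial near $0$ and outside a compact set, so it equals $\nabla V$ there. In particular, $G+G_1\in\cQ$. Finally,
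\[
  v_0=\nabla\big(G+G_1-\delta\|x'\|^2\big)+\Pi_{e_d}\nabla\big(h+\delta\|x'\|^2+Kx_d^2\big).
\]
For small $\delta$ and then large $K$, this is a representation \eqref{eq:rep}. Lemma~\ref{lem:flux} completes the proof.
\end{proof}

\section{Approximation of Arbitrary Densities}\label{sec:dense}

The preceding criteria exclude many densities. They involve the geometry of level sets, however, and this geometry can be changed at little cost in $L^1$. The proof below uses \eqref{eq:flux} to define the profile of a potential on a given family of level sets. It then steers that profile by corrugating the level sets.

\begin{theorem}[Density of attainable laws]\label{thm:dense}
Let $d\ge2$, let $\rho$ be any probability density on $\R^d$, and let $\varepsilon>0$. For every sufficiently large $\beta$, there is a design such that
\[
  \lim_{\eta\downarrow0}\|\pi_\eta^{\rm gd}-\rho\|_1<\varepsilon,
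  \qquad
  \lim_{\eta\downarrow0}\|\pi_\eta^{\rm det}-\pi_\beta\|_1=0.
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. It suffices to find a strongly attainable density within $C\varepsilon$ of $\rho$, where $C$ is an absolute constant.

\emph{Step 1: ordering the mass.}
Choose an open cube $Q$ containing the closed centered ball $\bar B_4$, disjoint closed cubes $Q_1,\dots,Q_m\subset Q\setminus\{0\}$, and heights $p_1>\dots>p_m>0$, such that
\begin{equation}\label{eq:steps}
  \Big\|\rho-\sum_jp_j\mathbf 1_{Q_j}\Big\|_1<\varepsilon,
  \qquad
  p_1\Big|Q\setminus\bigcup_jQ_j\Big|<\varepsilon.
\end{equation}
To do so, approximate $\rho$ by a step function on a grid with a vertex at $0$. Perturb its values in $Q$ to be positive and distinct, and shrink the cells slightly.

Fix disjoint closed intervals $I_1<\dots<I_m$ in $(1,2)$ with nonempty interiors. Since $Q\setminus\{0\}$ is a connected manifold of dimension at least two, its compactly supported diffeomorphisms act transitively on $m$-tuples of distinct points. Choose one that sends the center of each $Q_j$ to a point with norm in the interior of $I_j$. Precompose it with diffeomorphisms, supported in disjoint neighborhoods of the cubes, that contract each cube toward its center. This gives a diffeomorphism $\Phi$ of $\R^d$, with compact support in $Q\setminus\{0\}$, such that $R=\|\Phi\|$ maps $Q_j$ into the interior of $I_j$. Note that $\{R\le4\}\subset Q$. Fix $r_0<1/4$ such that $\Phi$ is the identity on $B_{4r_0}$.

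\emph{Step 2: choosing the amplitude.}
Let $G_0$ be smooth, radial and convex, with $G_0=0$ on $B_{3r_0}$ and $\nabla G_0(x)=x$ outside $B_{4r_0}$. For $r>0$, put
\[
  \Gamma(r)=\int_{R<r}\Delta G_0,
  \qquad
  E(r)=\int_{R=r}\frac{(\partial_2R)^2}{\|\nabla R\|}\dd S.
\]
Both functions are smooth. We have $E>0$, because the outward normal of the closed hypersurface $\{R=r\}$ equals $e_2$ somewhere. Also, $\Gamma>0$ on $[1,\infty)$. Choose a smooth $a\ge0$, compactly supported in $(r_0,4)$ and positive on $[2r_0,3]$, such that
\begin{equation}\label{eq:profile}
  \Theta(r)=\int_{2r_0}^r\frac{2\Gamma(s)}{a(s)^2E(s)}\dd s
  \qquad\text{satisfies}\qquad
  \Big|\Theta-\log\frac{p_1}{p_j}\Big|<\varepsilon\ \text{ on each }I_j.
\end{equation}
This is possible because the target values increase from $0$, the value $\Theta(1)$ can be made arbitrarily small, and $\Theta'$ can be any positive smooth function on $[1,3]$.

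\emph{Step 3: corrugating the level sets.}
For large $n$, define
\[
  \Psi_n(x)=x+\frac{a(R(x))}n\sin(n^2x_1)\,e_2,\qquad R_n=R\circ\Psi_n.
\]
The map $\Psi_n$ changes only $x_2$, and $\det D\Psi_n=1+O(1/n)$. It is therefore a diffeomorphism, with compact support in $\{r_0<R<4\}$. For $y=\Psi_n(x)\neq0$, we have $y_1=x_1$ and, uniformly,
\begin{equation}\label{eq:gradient}
\begin{aligned}
  \nabla R_n(x)&=n\,a(R(y))\cos(n^2y_1)\,\partial_2R(y)\,e_1+O(1),\\
  \partial_2R_n(x)&=(1+O(1/n))\,\partial_2R(y).
\end{aligned}
\end{equation}
Let $D_n(r)=\int_{R_n=r}\|\nabla R_n\|\dd S$. By the coarea formula and a change of variables,
\begin{equation}\label{eq:Dn}
  D_n(r)=\frac{\mathrm d}{\mathrm dr}\int_{R_n<r}\|\nabla R_n\|^2
  =\int_{R=r}\Big(\frac{\|\nabla R_n\|^2}{\det D\Psi_n}\circ\Psi_n^{-1}\Big)\frac{\dd S}{\|\nabla R\|}.
\end{equation}

The field $X=\partial_2R\,e_1-\partial_1R\,e_2$ is divergence-free and tangent to the level sets of $R$. Hence $\int_{R=r}\langle X,\nabla\phi\rangle\|\nabla R\|^{-1}\dd S=0$ for every $\phi$ smooth near $\{R=r\}$. The choice $\phi=\partial_2R\,\sin(2n^2y_1)$ yields
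\[
  \int_{R=r}\cos(2n^2y_1)\frac{(\partial_2R)^2}{\|\nabla R\|}\dd S=O(n^{-2}),
\]
uniformly for $r\in[r_0,4]$. Combining this with \eqref{eq:gradient} and \eqref{eq:Dn}, we obtain, on the same interval and for large $n$,
\begin{equation}\label{eq:Dlimit}
  D_n\ge\tfrac12E,\qquad n^{-2}D_n=\tfrac12a^2E+O(1/n).
\end{equation}

\emph{Step 4: an attainable potential.}
Let $G_n=n^2G_0+\|x\|^2/(2n)$, which lies in $\cQ_+$. Define
\[
  \Theta_n(0)=0,\qquad
  \Theta_n'(r)=\frac1{D_n(r)}\int_{R_n<r}\Delta G_n>0,\qquad
  V_n=\Theta_n(R_n).
\]
Near $0$ and outside a compact set, $R_n(x)=\|x\|$. Since $G_n$ is radial, $\nabla V_n=\nabla G_n$ near $0$ and outside a large ball. So $V_n$ is smooth and belongs to $\cV$ after adding a constant. Moreover,
\[
  \int_{R_n<r}\Delta V_n=\Theta_n'(r)D_n(r)=\int_{R_n<r}\Delta G_n.
\]
Apply Lemma~\ref{lem:flux} with the diffeomorphism $\Phi\circ\Psi_n$ and $v_0=\nabla G_n$. It shows that the density proportional to $e^{-V_n}$ is strongly attainable.

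\emph{Step 5: comparison with $\rho$.}
For $r\le2r_0$ and large $n$, the set $\{R_n<r\}$ lies in $B_{3r_0}$, where $\Delta G_n=d/n$. We have $\Theta_n'=r/n$ on $[0,r_0]$, and the first bound in \eqref{eq:Dlimit} gives $\Theta_n'=O(1/n)$ on $[r_0,2r_0]$. On $[2r_0,3]$, we have $n^{-2}\int_{R_n<r}\Delta G_n\to\Gamma(r)$ uniformly. The second bound in \eqref{eq:Dlimit} then gives $\Theta_n'\to\Theta'$ uniformly there. Hence $V_n\to\Theta(R)$ uniformly on $\bigcup_jQ_j$. By \eqref{eq:profile}, for large $n$,
\[
  |p_1e^{-V_n}-p_j|\le(e^\varepsilon-1)p_j\qquad\text{on }Q_j.
\]
On the rest of $Q$, the mass of $p_1e^{-V_n}$ is less than $\varepsilon$, by $V_n\ge0$ and \eqref{eq:steps}.

For $r\ge4$, the function $D_n(r)$ does not depend on $n$. The ratio $\Gamma/D_n$ is continuous and positive there, and equals $r$ for large $r$. Thus $\Theta_n'\ge cn^2$ on $[4,\infty)$ for some $c>0$. Since $R_n(x)=\|x\|$ outside $Q$,
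\[
  \int_{\R^d\setminus Q}e^{-V_n}\le\int_{\|x\|>4}e^{-cn^2(\|x\|-4)}\dd x\longrightarrow0.
\]
Altogether, $\|p_1e^{-V_n}-\rho\|_1\le C\varepsilon$ for large $n$. Normalizing $p_1e^{-V_n}$ at most doubles this error.
\end{proof}

\begin{remark}[A single fixed dataset]
The effect does not rely on changing the data with the stepsize. Proposition~\ref{prop:limit} needs only that $\lambda$ and $\eta/\lambda^2$ be small. Fix a sufficiently small $\lambda$ in the design of Theorem~\ref{thm:dense}. This gives one finite dataset and one denominator such that $\|\pi_\eta^{\rm gd}-\rho\|_1<\varepsilon$ and $\|\pi_\eta^{\rm det}-\pi_\beta\|_1<\varepsilon$ for all sufficiently small $\eta$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The two chains compared here use the same oracle and the same taming formula. They differ only in whether the denominator reads the sampled gradient or the full gradient. With the full gradient, the chain samples the Gaussian target. With the sampled gradient and $d\ge2$, it can approximate any density. Strong convexity of the sample losses therefore guarantees no property of the stationary density that is closed in total variation, apart from those shared by all densities.

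The examples use noise of size $1/\lambda$ and a large inverse temperature. Neither feature can be removed. If $\lambda\E\|\nabla f(0)\|\to0$, then \eqref{eq:linearization} gives $v=\nabla F$, and the limit is the Gibbs law. If $V\in\cV$ and $e^{-V}$ is attainable at inverse temperature $\beta$, then testing \eqref{eq:FP} against $V$ and using Proposition~\ref{prop:necessary}(i) gives
\[
  \int\|\nabla V\|^2e^{-V}=\beta\int(\Div v)\,e^{-V}\le\beta d.
\]
Thus the Fisher information of the limit cannot exceed that of the target.

Several questions are not settled here. The constructions draw one loss per step, although the necessary conditions hold for every batch size. We do not estimate how the number of losses and their condition numbers grow as $\varepsilon\downarrow0$. Finally, we have no exact criterion for non-radial densities when $d\ge3$. Theorem~\ref{thm:radial} shows that positivity of the level-set averages of $\Delta V$ is not sufficient in those dimensions.

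\end{document}
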